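\documentclass[letterpaper,11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\dx}{\Delta\mathbf{x}}
\newcommand{\sbar}{\bar{\mathbf{s}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Convergence Proof for\\ Block-wise Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit \textsc{Block-SONATA}, the method of Notarnicola, Sun, Scutari and
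Notarstefano for nonconvex composite optimization over a directed network, in
which an agent optimizes and transmits a single block of variables per
iteration. Their main theorem says that the agents reach consensus and that all
limit points are stationary. We give a short, self-contained proof. One
contraction estimate, applied twice, bounds all network errors by the steps
taken. Stationarity is then read directly from the local subproblem of one agent,
at iterations chosen by the pigeonhole principle. The proof does not use the
original hypotheses of bounded gradients, bounded subgradients and
square-summable step-sizes.
\end{abstract}

\section{Introduction}

When a network of agents minimizes a function of very many variables, it is
natural to let each agent work on one block of them at a time.
\textsc{Block-SONATA}~\cite{NSSS} does so without coordinating the choice of
blocks. A proof of its convergence has to overcome two difficulties:
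(i)~\emph{the agents disagree on the iterate and on the gradient, and these
errors both affect and are caused by their steps}; and (ii)~\emph{descent makes
the search directions small only on average, and each direction concerns one
block, whereas stationarity is claimed for all blocks at every limit point}. We
first recall how these difficulties have been handled.

\subsection{Related Works}

The earlier work falls into two groups, one for each difficulty.

\noindent\textbf{Consensus and tracking errors.}
\textsc{Block-SONATA} descends from NEXT~\cite{NEXT} and SONATA~\cite{SS}, and
communicates by push-sum~\cite{Benezit}. The proof in~\cite{NSSS} is the only one
we know for the block-wise method. It starts from the perturbed push-sum lemma
of~\cite{NO} and uses bounded (sub)gradients to bound the trackers and the search
directions. It then shows that three error series converge, by means of lemmas on
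convolutions with the step-sizes. For methods that exchange whole vectors, it is
known that such a priori bounds can be avoided. Scutari and Sun~\cite{SS}, whose
work is the closest in this respect, add the consensus and tracking errors to the
Lyapunov function. Another approach is to bound the accumulated errors by the
accumulated steps, as in the small-gain arguments of~\cite{Xu,NOS,TSS}. We borrow
the latter idea.

\noindent\textbf{Stationarity under diminishing step-sizes.}
The usual route is to show that a stationarity measure has lower limit zero, and
then to exclude repeated crossings between two positive levels~\cite{BT}. The
abstract versions in~\cite{XY,LM} require a measure that varies in a Lipschitz
manner along the iterates. In~\cite{NSSS} the crossing argument is the longest
part of the proof. It follows the most recent update of every block by every
agent, and compares these updates with an auxiliary best-response map whose
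properties come from~\cite{FSS}. We use instead a device from stochastic
approximation, which is to group iterations into windows of prescribed total
step-size; see~\cite{KY,QMM}.

\subsection{Major Contributions}

We prove \cite[Theorem~IV.4]{NSSS}, under weaker hypotheses, with two
simplifications.

The main one concerns difficulty~(ii). We never show that the search directions
tend to zero. We observe that, on a late window of fixed total step-size, the
average iterate hardly moves, and a given agent updates a given block \emph{at
least once} with a small direction. Passing to the limit in the optimality
condition of that one update gives stationarity. This removes the crossing
argument. It also removes the best-response map, together with its Lipschitz
continuity, the description of its fixed points and its consistency with the
actual updates. No other stationarity measure takes its place.

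For difficulty~(i), a single $\ell^2$ inequality replaces the a priori bounds and
the separate limit and summability estimates. It is a direct consequence of
Doeblin's contraction argument for stochastic matrices (see~\cite{Seneta}), and
we prove it in full. The Lyapunov function and its one-step estimate are, up to
normalization, those of~\cite{NSSS}. The facts used without proof are textbook
ones: the descent lemma, basic properties of convex functions, and the
Cauchy--Schwarz inequality.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:push} proves the
push-sum inequality. Section~\ref{sec:alg} recalls the algorithm and states the
theorem, whose proof occupies the Appendix.

\section{Optimization Set-up}\label{sec:setup}

A network of $N$ agents is to solve
\begin{equation}\label{eq:P}
 \min_{\bx\in\K}\; U(\bx)\triangleq F(\bx)+\sum_{\ell=1}^B r_\ell(\bx_\ell),
 \qquad F\triangleq\sum_{i=1}^N f_i,
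 \qquad \K\triangleq\K_1\times\dots\times\K_B,
\end{equation}
where $\bx$ consists of blocks $\bx_1,\dots,\bx_B\in\R^d$ and $f_i$ is private to
agent $i$. We write $\nabla_\ell$ for block $\ell$ of a gradient.

\begin{assumption}[Problem data]\label{as:P}
Every $\K_\ell$ is nonempty, closed and convex, and $r_\ell$ is convex and
continuous on $\K_\ell$. Every $f_i$ is continuously differentiable near $\K$,
with $L$-Lipschitz gradient on $\K$. The cost $U$ is coercive on $\K$.
\end{assumption}

In particular, $U$ is bounded below on $\K$. As usual, $\bx^*\in\K$ is
\emph{stationary} if $-\nabla F(\bx^*)$ is a subgradient at $\bx^*$ of
$\sum_\ell r_\ell$ restricted to $\K$, that is, if for every $\ell$
\begin{equation}\label{eq:stat}
 \nabla_\ell F(\bx^*)^\top(\bz-\bx^*_\ell)+r_\ell(\bz)-r_\ell(\bx^*_\ell)\ge0
 \qquad\text{for all }\bz\in\K_\ell .
\end{equation}

\noindent\emph{On the network:} Agent $j$ can transmit to agent $i$ when $(j,i)$
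is an edge of a digraph $\mathcal G$ on $\{1,\dots,N\}$.

\begin{assumption}[Connectivity]\label{as:G}
In $\mathcal G$, every node has a self-loop and can be reached from every other
node.
\end{assumption}

\section{An $\ell^2$ Bound for Block-wise Push-Sum}\label{sec:push}

\subsection{The Protocol}

At iteration $t\ge0$, agent $i$ selects a block $\ell_i^t$ and transmits it.
Block $\ell$ is mixed by a matrix $A_\ell^t=[a_{ij\ell}^t]_{i,j=1}^N$.

\begin{assumption}[Block selection]\label{as:T}
There is an integer $T\ge1$ such that, in any $T$ consecutive iterations, every
agent selects every block.
\end{assumption}

\begin{assumption}[Weights]\label{as:A}
The columns of $A_\ell^t$ sum to one. For some fixed $\kappa\in(0,1)$, we have
$a_{ij\ell}^t\ge\kappa$ if $j=i$, or if $(j,i)$ is an edge of $\mathcal G$ and
$\ell_j^t=\ell$. All other entries are zero.
\end{assumption}

Starting from $\phi_{(i,\ell)}^0=1$, put
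\[
 \phi_{(i,\ell)}^{t+1}\triangleq\sum_j a_{ij\ell}^t\phi_{(j,\ell)}^t,\qquad
 w_{ij\ell}^t\triangleq\frac{a_{ij\ell}^t\phi_{(j,\ell)}^t}{\phi_{(i,\ell)}^{t+1}},
 \qquad p_{(i,\ell)}^t\triangleq\frac{\phi_{(i,\ell)}^t}{N}.
\]
For the rest of this section we fix a block and suppress $\ell$. The $\phi_i^t$
are positive, and the definitions and column sums give
\begin{equation}\label{eq:stoch}
 \sum_i p_i^t=1,\qquad \sum_j w_{ij}^t=1,\qquad \sum_i p_i^{t+1}w_{ij}^t=p_j^t .
\end{equation}
Push-sum with perturbations $\beps_j^t\in\R^d$ is the recursion
\begin{equation}\label{eq:push}
 \bz_i^{t+1}=\sum_j w_{ij}^t(\bz_j^t+\beps_j^t).
\end{equation}
By~\eqref{eq:stoch}, its weighted average
$\bar\bz^t\triangleq\sum_i p_i^t\bz_i^t$ obeys
\begin{equation}\label{eq:avg}
 \bar\bz^{t+1}=\bar\bz^t+\sum_j p_j^t\beps_j^t .
\end{equation}

\subsection{The Disagreement Bound}

For a real sequence $v=\{v_t\}_{t\ge0}$, write
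$\|v\|_{[n]}\triangleq(\sum_{t=0}^n v_t^2)^{1/2}$. Set $M\triangleq NT$ and
$\eta\triangleq\kappa^M$.

\begin{proposition}\label{prop:push}
Let Assumptions~\ref{as:G}, \ref{as:T} and~\ref{as:A} hold. Then
$\phi_i^t\ge\eta$ for all $i,t$. Moreover, in~\eqref{eq:push}, the sequences
$D_t\triangleq\max_{i,j}\|\bz_i^t-\bz_j^t\|$ and
$u_t\triangleq\max_j\|\beps_j^t\|$ satisfy
\begin{equation}\label{eq:gain}
 \eta\,\|D\|_{[n]}\le\|D\|_{[M-1]}+2M\|u\|_{[n]}\qquad\text{for all }n\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Start at node $j$ at time $t$, and move along one edge of positive weight per
iteration. Because of the self-loops, the set of reachable nodes never shrinks.
Until it contains all nodes, it grows in any $T$ consecutive iterations, since the
edges active in that period form a strongly connected graph. Hence all entries of
$P\triangleq A^{t+M-1}\cdots A^t$ are at least $\kappa^M=\eta$. This gives
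$\phi_i^{t+M}\ge\eta N$, while $\phi_i^t\ge\kappa^t\ge\eta$ for $t<M$.

The product of the matrices $[w_{ij}^k]$ over the same $M$ iterations is row
stochastic, with entries $P_{ij}\phi_j^t/\phi_i^{t+M}\ge\eta p_j^t$. Without
perturbations we would therefore have
$\bz_i^{t+M}=\eta\bar\bz^t+(1-\eta)\mathbf v_i$, with $\mathbf v_i$ in the convex
hull of $\bz_1^t,\dots,\bz_N^t$, a set of diameter $D_t$. The perturbations of
iteration $k$ enter through convex combinations, so they displace $\bz_i^{t+M}$
by at most $u_k$. Thus
\[
 D_{t+M}\le(1-\eta)D_t+2(u_t+\dots+u_{t+M-1}).
\]
Taking Euclidean norms over $0\le t\le n-M$ and restoring the first $M$ terms, we
get $\|D\|_{[n]}\le\|D\|_{[M-1]}+(1-\eta)\|D\|_{[n]}+2M\|u\|_{[n]}$, which
is~\eqref{eq:gain}.
\end{proof}

\section{The \textsc{Block-SONATA} Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

We recall the method of~\cite{NSSS}. Agent $i$ stores an estimate
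$\bx_{(i)}^t$ and a gradient tracker $\by_{(i)}^t$, with blocks
$\bx_{(i,\ell)}^t$ and $\by_{(i,\ell)}^t$. It models $f_i$ on block $\ell$ by a
surrogate $\tilde f_{i,\ell}:\K_\ell\times\K\to\R$, whose gradient in the first
argument is written $\nabla\tilde f_{i,\ell}$.

\begin{assumption}[Surrogates]\label{as:S}
There is $\tau>0$ such that, for all $i,\ell$, $\bx\in\K$ and $\bz\in\K_\ell$:
\begin{itemize}
\item[(i)] $\tilde f_{i,\ell}(\cdot\,;\bx)$ is differentiable and
$\tau$-strongly convex on $\K_\ell$;
\item[(ii)] $\nabla\tilde f_{i,\ell}(\bx_\ell;\bx)=\nabla_\ell f_i(\bx)$;
\item[(iii)] $\nabla\tilde f_{i,\ell}(\bz;\cdot)$ is $L$-Lipschitz on $\K$.
\end{itemize}
\end{assumption}

Initially $\bx_{(i)}^0\in\K$ is arbitrary and
$\by_{(i)}^0=\nabla f_i(\bx_{(i)}^0)$. An iteration has two parts.

\noindent\textbf{Local optimization.} For $\ell=\ell_i^t$, agent $i$ computes
\begin{equation}\label{eq:sub}
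 \tx_{(i,\ell)}^t=\argmin_{\bz\in\K_\ell}\;
 \tilde f_{i,\ell}(\bz;\bx_{(i)}^t)
 +\big(N\by_{(i,\ell)}^t-\nabla_\ell f_i(\bx_{(i)}^t)\big)^\top
  (\bz-\bx_{(i,\ell)}^t)+r_\ell(\bz).
\end{equation}
For $\ell\ne\ell_i^t$, set $\tx_{(i,\ell)}^t=\bx_{(i,\ell)}^t$. The search
direction is $\dx_{(i,\ell)}^t\triangleq\tx_{(i,\ell)}^t-\bx_{(i,\ell)}^t$.

\noindent\textbf{Averaging and tracking.} For all $\ell$, with step-size
$\gamma_t\in(0,1]$,
\begin{align}
 \bx_{(i,\ell)}^{t+1}&=\sum_j w_{ij\ell}^t
   \big(\bx_{(j,\ell)}^t+\gamma_t\dx_{(j,\ell)}^t\big),\label{eq:x}\\
 \by_{(i,\ell)}^{t+1}&=\sum_j w_{ij\ell}^t\bigg(\by_{(j,\ell)}^t+
   \frac{\nabla_\ell f_j(\bx_{(j)}^{t+1})-\nabla_\ell f_j(\bx_{(j)}^t)}
        {\phi_{(j,\ell)}^t}\bigg).\label{eq:y}
\end{align}
Both updates have the form~\eqref{eq:push}. Since~\eqref{eq:x} takes convex
combinations of points of $\K_\ell$, all estimates stay in $\K$.

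\subsection{Algorithm Convergence}

\begin{assumption}[Step-sizes]\label{as:step}
The step-sizes $\gamma_t\in(0,1]$ are nonincreasing, tend to zero, and have
infinite sum.
\end{assumption}

\begin{theorem}\label{thm:main}
Run \textsc{Block-SONATA} under Assumptions~\ref{as:P}, \ref{as:G}, \ref{as:T},
\ref{as:A}, \ref{as:S} and~\ref{as:step}, and let $\sbar^t\in\K$ have blocks
$\sbar_\ell^t\triangleq\frac1N\sum_i\phi_{(i,\ell)}^t\bx_{(i,\ell)}^t$. Then:
\begin{itemize}
\item[(i)] \emph{(consensus)} $\|\bx_{(i)}^t-\sbar^t\|\to0$ for every agent $i$;
\item[(ii)] \emph{(convergence)} the sequence $\{\sbar^t\}$ is bounded, and all
its limit points are stationary for~\eqref{eq:P}.
\end{itemize}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}[Relation to the original statement]
The hypotheses of \cite[Theorem~IV.4]{NSSS} imply ours. Take for $L$, $T$ and
$\tau$ the worst of the finitely many constants there, and note that the
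regularizers there are finite convex functions on $\R^d$, hence continuous. That
theorem also assumes that the $\nabla f_i$ and the subgradients of the $r_\ell$
are bounded on the feasible set, and it has $\sum_t\gamma_t^2<\infty$ in place of
$\gamma_t\to0$. The conclusions are the same.
\end{remark}

\subsection{Generalizations}

\noindent\textbf{Constant step-size.} The condition $\gamma_t\to0$ is used only
after~\eqref{eq:energy}, to ensure that eventually $\gamma_t\le\tau/(2C_*)$. The
constant $C_*$ depends only on $N,B,T,\kappa,L$. The theorem therefore also holds
for every constant step-size in $(0,\min\{1,\tau/(2C_*)\}]$.

\noindent\textbf{Time-varying networks.} The graph enters only in the first
paragraph of the proof of Proposition~\ref{prop:push}. As in~\cite{NSSS}, it may
vary with time, provided that for each block the edges active in any $T$
consecutive iterations form a strongly connected graph.

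\section{Conclusions}

The convergence of \textsc{Block-SONATA} follows from an $\ell^2$ bound for
push-sum, a descent inequality, and the choice of one good iteration in each
window. The argument needs no a priori bound on the search directions and no
auxiliary optimization problem. It also covers unbounded gradients, slowly
decaying step-sizes and small constant step-sizes.

\appendices
\section{Convergence Analysis}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. We measure the
search directions by
\[
 \delta_t\triangleq\Big(\sum_{i,\ell}p_{(i,\ell)}^t\|\dx_{(i,\ell)}^t\|^2\Big)^{1/2}.
\]
From~\eqref{eq:avg}, Jensen's inequality and $p_{(i,\ell)}^t\ge\eta/N$,
respectively,
\begin{equation}\label{eq:move}
 \sbar_\ell^{t+1}-\sbar_\ell^t=\gamma_t\sum_i p_{(i,\ell)}^t\dx_{(i,\ell)}^t,
 \qquad \|\sbar^{t+1}-\sbar^t\|\le\gamma_t\delta_t,
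 \qquad \|\dx_{(i,\ell)}^t\|\le\sqrt{N/\eta}\;\delta_t .
\end{equation}

\noindent\textbf{Outline of the proof:} Part~A records the optimality condition
of~\eqref{eq:sub}. Part~B bounds the network errors by the steps
$\gamma_t\delta_t$. Part~C deduces that $\sum_t\gamma_t\delta_t^2<\infty$,
together with consensus and boundedness. Part~D proves stationarity.

\subsection{The Local Subproblem}

\begin{lemma}\label{lem:opt}
If $\ell=\ell_i^t$, there is a vector $\bq_i^t$ with
$\|\bq_i^t\|\le2L\|\dx_{(i,\ell)}^t\|$ such that
\begin{equation}\label{eq:VI}
 (N\by_{(i,\ell)}^t+\bq_i^t)^\top(\bz-\tx_{(i,\ell)}^t)
 +r_\ell(\bz)-r_\ell(\tx_{(i,\ell)}^t)\ge0\qquad\text{for all }\bz\in\K_\ell .
\end{equation}
For every $\ell$, selected or not,
\begin{equation}\label{eq:local}
 N(\by_{(i,\ell)}^t)^\top\dx_{(i,\ell)}^t
 +r_\ell(\tx_{(i,\ell)}^t)-r_\ell(\bx_{(i,\ell)}^t)
 \le-\tau\|\dx_{(i,\ell)}^t\|^2 .
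\end{equation}
\end{lemma}

\begin{proof}
If $\ell\ne\ell_i^t$, both sides of~\eqref{eq:local} vanish. If $\ell=\ell_i^t$,
then~\eqref{eq:VI} is the first-order optimality condition of~\eqref{eq:sub}, with
\[
 \bq_i^t\triangleq\nabla\tilde f_{i,\ell}(\tx_{(i,\ell)}^t;\bx_{(i)}^t)
 -\nabla_\ell f_i(\bx_{(i)}^t).
\]
Assumption~\ref{as:S}(i)--(ii) gives
$(\bq_i^t)^\top\dx_{(i,\ell)}^t\ge\tau\|\dx_{(i,\ell)}^t\|^2$, so the choice
$\bz=\bx_{(i,\ell)}^t$ in~\eqref{eq:VI} yields~\eqref{eq:local}. To bound
$\bq_i^t$, let $\bx'\in\K$ be $\bx_{(i)}^t$ with block $\ell$ replaced by
$\tx_{(i,\ell)}^t$. The map
$\bx\mapsto\nabla\tilde f_{i,\ell}(\tx_{(i,\ell)}^t;\bx)-\nabla_\ell f_i(\bx)$ is
$2L$-Lipschitz on $\K$, vanishes at $\bx'$ by Assumption~\ref{as:S}(ii), and
equals $\bq_i^t$ at $\bx_{(i)}^t$. These two points are $\|\dx_{(i,\ell)}^t\|$
apart.
\end{proof}

\subsection{Consensus and Tracking Errors}

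Write $\gamma\delta$ for the sequence $\{\gamma_t\delta_t\}$. Call a nonnegative
sequence $v$ \emph{controlled} if
\begin{equation}\label{eq:ctrl}
 \|v\|_{[n]}\le c+C\|\gamma\delta\|_{[n]}\qquad\text{for all }n\ge0,
\end{equation}
where $c\ge0$ is independent of $n$ and $C\ge0$ depends only on $N,B,T,\kappa,L$.
A sum of controlled sequences is controlled, and so is any nonnegative sequence
below a controlled one. Proposition~\ref{prop:push} says that \emph{controlled
perturbations produce a controlled disagreement}.

\begin{proposition}\label{prop:err}
The consensus errors $\|\bx_{(i)}^t-\sbar^t\|$ and the tracking error
$e_t\triangleq\sum_{i,\ell}\|N\by_{(i,\ell)}^t-\nabla_\ell F(\sbar^t)\|$ are
controlled.
\end{proposition}

\begin{proof}
Let $X_t\triangleq\max_{i,j,\ell}\|\bx_{(i,\ell)}^t-\bx_{(j,\ell)}^t\|$, and
define $Y_t$ in the same way from the trackers. By~\eqref{eq:move}, the
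perturbations in~\eqref{eq:x} have norm at most $\sqrt{N/\eta}\,\gamma_t\delta_t$.
Hence $X$ is controlled, and so is $\|\bx_{(i)}^t-\sbar^t\|\le\sqrt B\,X_t$.

Next, \eqref{eq:x} gives
$\|\bx_{(i,\ell)}^{t+1}-\bx_{(i,\ell)}^t\|\le X_t+\sqrt{N/\eta}\,\gamma_t\delta_t$.
The perturbations in~\eqref{eq:y} have norm at most $L\sqrt B/\eta$ times this
bound. Hence $Y$ is controlled.

Finally, \eqref{eq:avg} and the initialization give
$N\sum_j p_{(j,\ell)}^t\by_{(j,\ell)}^t=\sum_j\nabla_\ell f_j(\bx_{(j)}^t)$ for all
$t$. The left side is within $NY_t$ of $N\by_{(i,\ell)}^t$, and the right side is
within $NL\sqrt B\,X_t$ of $\nabla_\ell F(\sbar^t)$. Hence $e$ is controlled.
\end{proof}

\subsection{Descent of the Lyapunov Function}

\begin{proposition}\label{prop:desc}
The sequence $\{\sbar^t\}$ is bounded, and $\sum_t\gamma_t\delta_t^2<\infty$.
\end{proposition}

\begin{proof}
Let
\[
 V_t\triangleq F(\sbar^t)+\sum_{i,\ell}p_{(i,\ell)}^t\,r_\ell(\bx_{(i,\ell)}^t),
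\]
so that $V_t\ge U(\sbar^t)$ by Jensen's inequality. Convexity of $r_\ell$,
applied to~\eqref{eq:x}, and the last identity in~\eqref{eq:stoch} give
\[
 \sum_i p_{(i,\ell)}^{t+1}r_\ell(\bx_{(i,\ell)}^{t+1})\le
 \sum_i p_{(i,\ell)}^t\Big[r_\ell(\bx_{(i,\ell)}^t)
 +\gamma_t\big(r_\ell(\tx_{(i,\ell)}^t)-r_\ell(\bx_{(i,\ell)}^t)\big)\Big].
\]
Since $\nabla F$ is $NL$-Lipschitz on $\K$, the descent lemma and~\eqref{eq:move}
give
\[
 F(\sbar^{t+1})\le F(\sbar^t)
 +\gamma_t\sum_{i,\ell}p_{(i,\ell)}^t\nabla_\ell F(\sbar^t)^\top\dx_{(i,\ell)}^t
 +\tfrac{NL}{2}\gamma_t^2\delta_t^2 .
\]
Replacing $\nabla_\ell F(\sbar^t)$ by $N\by_{(i,\ell)}^t$ here costs at most
$e_t\gamma_t\delta_t$, because $p_{(i,\ell)}^t\|\dx_{(i,\ell)}^t\|\le\delta_t$.
Adding the inequalities and using~\eqref{eq:local}, we obtain
\begin{equation}\label{eq:desc}
 V_{t+1}\le V_t-\tau\gamma_t\delta_t^2+e_t\gamma_t\delta_t
 +\tfrac{NL}{2}\gamma_t^2\delta_t^2 .
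\end{equation}
Let $c,C$ be the constants in~\eqref{eq:ctrl} for $e$. By Cauchy--Schwarz,
\[
 \sum_{t=0}^n e_t\gamma_t\delta_t
 \le\big(c+C\|\gamma\delta\|_{[n]}\big)\|\gamma\delta\|_{[n]}
 \le c^2+(C+1)\|\gamma\delta\|_{[n]}^2 .
\]
With $C_*\triangleq C+1+NL/2$, summing~\eqref{eq:desc} therefore yields
\begin{equation}\label{eq:energy}
 U(\sbar^{n+1})+\sum_{t=0}^n(\tau-C_*\gamma_t)\,\gamma_t\delta_t^2\le V_0+c^2
 \qquad\text{for all }n\ge0 .
\end{equation}
We have $\tau-C_*\gamma_t\ge\tau/2$ for all but finitely many $t$. Thus both terms
on the left are bounded below uniformly in $n$, and so both are bounded above.
The bound on the first and coercivity show that $\{\sbar^t\}$ is bounded. The
bound on the second shows that $\sum_t\gamma_t\delta_t^2<\infty$.
\end{proof}

As $\gamma_t\le1$, the sequence $\gamma\delta$ is square summable. Every
controlled sequence is then square summable, and Proposition~\ref{prop:err} gives
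\begin{equation}\label{eq:vanish}
 \|\bx_{(i)}^t-\sbar^t\|\to0\quad\text{for all }i,\qquad\qquad e_t\to0 .
\end{equation}
This proves Theorem~\ref{thm:main}(i). Only stationarity remains.

\subsection{Stationarity of the Limit Points}

Fix a block $\ell$, and let $S\triangleq\{k:\ell_1^k=\ell\}$ be the set of
iterations at which agent~$1$ selects it. Put
$\rho_t\triangleq\sum_{k\ge t}\gamma_k\delta_k^2$, which tends to zero by
Proposition~\ref{prop:desc}.

\smallskip
\noindent\textbf{Step 1 -- A good iteration in each window.} We claim that for
every $t$ there is $\theta(t)\in S$, with $\theta(t)\ge t$, such that
\begin{equation}\label{eq:good}
 \delta_{\theta(t)}^2\le\rho_t,\qquad\qquad
 \|\sbar^{\theta(t)}-\sbar^t\|^2\le(2T+1)\rho_t .
\end{equation}
Since $\gamma_k\le1$ and $\sum_k\gamma_k=\infty$, there is a finite interval of
integers $I$, starting at $t$, with $2T\le\sum_{k\in I}\gamma_k\le2T+1$. Its first
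$T$ elements contribute at most $T$ to this sum. For any other $k\in I$,
Assumption~\ref{as:T} provides $k'\in S\cap I$ with $k-T<k'\le k$, and then
$\gamma_k\le\gamma_{k'}$. Each $k'$ serves at most $T$ values of $k$. Therefore
\[
 2T\le T+T\sum_{k\in S\cap I}\gamma_k,\qquad\text{that is,}\qquad
 \sum_{k\in S\cap I}\gamma_k\ge1 .
\]
Let $\theta(t)$ minimize $\delta_k$ over $k\in S\cap I$. Then
$\delta_{\theta(t)}^2\le\sum_{k\in S\cap I}\gamma_k\delta_k^2\le\rho_t$.
By~\eqref{eq:move} and Cauchy--Schwarz,
\[
 \|\sbar^{\theta(t)}-\sbar^t\|^2\le\Big(\sum_{k\in I}\gamma_k\delta_k\Big)^2
 \le\Big(\sum_{k\in I}\gamma_k\Big)\Big(\sum_{k\in I}\gamma_k\delta_k^2\Big)
 \le(2T+1)\rho_t .
\]

\noindent\textbf{Step 2 -- Passage to the limit.} Let $\sbar^{t_m}\to\bx^*$ with
$t_m\to\infty$. Then $\bx^*\in\K$, since $\K$ is closed. Along the iterations
$k=\theta(t_m)$, we have $\sbar^k\to\bx^*$ and $\dx_{(1,\ell)}^k\to\mathbf 0$,
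by~\eqref{eq:good} and~\eqref{eq:move}. With~\eqref{eq:vanish} and
Lemma~\ref{lem:opt}, this gives
\[
 \tx_{(1,\ell)}^k\to\bx_\ell^*,\qquad
 N\by_{(1,\ell)}^k\to\nabla_\ell F(\bx^*),\qquad \bq_1^k\to\mathbf 0 .
\]
Each such $k$ lies in $S$, so~\eqref{eq:VI} holds for agent~$1$ and block $\ell$
at iteration $k$. Fix $\bz\in\K_\ell$ and let $m\to\infty$. As $r_\ell$ is
continuous, the limit of~\eqref{eq:VI} is~\eqref{eq:stat}. The block $\ell$ was
arbitrary, so $\bx^*$ is stationary. This proves
Theorem~\ref{thm:main}(ii).\hfill$\square$

\end{document}
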